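# Sharp conditions for twice-continuous differentiability of multivariate McCormick relaxations

Claude

*Autonomous unpublished manuscript*

**Abstract** The multivariate McCormick rule of Tsoukalas and Mitsos minimizes a convex outer relaxation $F$ over a box delimited by inner relaxations. For univariate $F$, Khan and Barton obtained twice-continuous differentiability by requiring $F''$ to vanish at an interior minimizer. This article determines how far their approach extends when $F$ is defined on a nondegenerate box in $\mathbb R^m$. If the rule is to give $\mathscr C^2$ output for all $\mathscr C^2$ inner relaxations with values in this box, then $\partial_i^2F$ must vanish wherever $\partial_iF$ changes sign. Among convex functions whose Hessians have modulus of continuity $O(\omega)$, this condition is sufficient if and only if $m\le2$ or $\int_0^1\omega(r)\,dr/r<\infty$. Under the same integrability hypothesis on the highest derivative, an analogous criterion is exact at every even order. At every odd order $k\ge3$, it fails for a bivariate polynomial. For outer functions with quadratic growth on a sufficiently large box, a sharp lower bound, linear in $m$, is also obtained for the gap of any $\mathscr C^2$-preserving outer relaxation whose Hessian has a prescribed Lipschitz constant.

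**Keywords** Convex underestimators · McCormick relaxations · Optimal value functions · Dini continuity

**Mathematics Subject Classification** 90C26 · 90C31 · 26B25

## 1 Introduction

Deterministic global optimization methods obtain lower bounds by minimizing convex underestimators. McCormick's technique [9, 10] assembles such underestimators one operation at a time, but its composition rule can destroy smoothness even when every supplied relaxation is smooth.

Khan and Barton [5] developed a twice-continuously differentiable ($\mathscr C^2$) variant of this technique. They leave the univariate composition rule unchanged and instead restrict its inputs. Inner relaxations are kept within their interval bounds, and the second derivative of the outer relaxation must vanish at an interior minimizer [5, Assumption 1]. They leave open the extension of their methods to the multivariate rule of Tsoukalas and Mitsos [11]. Khan, Watson, and Barton [6] subsequently established continuous differentiability in the multivariate framework, and obtained $\mathscr C^2$ rules for particular operations.

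The following example shows that the univariate assumption cannot be carried over word for word.

**Example 1** The convex function $F:z\mapsto(z_1^2+z_2^2)^2$ on $[-1,1]^2$ has a zero Hessian at its only minimizer. With inner bounds $a\le z_1\le1$ and $z_2=\frac12$, the multivariate rule returns $(\max\{a,0\}^2+\frac14)^2$. This is not twice differentiable at $a=0$.

This article asks which outer relaxations make the Tsoukalas–Mitsos rule preserve smoothness, for all smooth inner relaxations that respect their interval bounds. The necessary condition is coordinatewise: $\partial_i^2F$ must vanish wherever $\partial_iF$ changes sign. Theorem 1 shows that this condition is also sufficient if the Hessian of $F$ is Dini continuous, and in particular if it is Hölder continuous. For such outer relaxations, this gives the exact multivariate form of Khan and Barton's assumption, with no weakening of the rule.

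Two constructions mark the limits of this extension. Firstly, although the Dini hypothesis is unnecessary in one or two variables, every non-Dini modulus admits a counterexample in three variables. Secondly, although the criterion extends to all even orders under the Dini hypothesis, it fails at all odd orders $k\ge3$, even for polynomials. Theorem 2 then gives a sharp bound on the tightness that must be given up when the outer function has quadratic growth and the Hessian of its relaxation has a prescribed Lipschitz constant.

These questions concern the optimal value of a parametric convex program. Classical sensitivity theory [4] gives $\mathscr C^2$ dependence under strict complementarity and second-order sufficiency. Here the active set changes, and the necessary condition forces the Hessian to vanish in the free coordinates, so that theory does not suffice. Degenerate partial minimization was studied by Kiselman [7, 8], who showed that a marginal of a $\mathscr C^\infty$ convex function need not be $\mathscr C^2$. Ancona [2] characterized $\mathscr C^{1,1}$ regularity of marginal functions through behavior near minimizers, and gave an expression for their second derivatives. The case $k=2$ of Lemma 3 below is close to that work, and no novelty is claimed for it. The main issue here is continuity of the highest derivative.

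Section 2 fixes notation and states the coordinatewise condition. Section 3 presents the two counterexamples, Section 4 gives the main results, and Section 5 illustrates them. The sufficiency proofs are collected in Appendix A.

## 2 Background and preliminaries

### 2.1 Differentiability on convex bodies

A *convex body* $K$ is a compact convex set with nonempty interior. A function is $\mathscr C^k$ on $K$ if it is $\mathscr C^k$ on the interior and its derivatives of order at most $k$ extend continuously to $K$. By Whitney's theorem [12], these are the restrictions to $K$ of $\mathscr C^k$ functions on open sets, so the chain rule applies. Neighborhoods and boundaries of subsets of $K$ are taken relative to $K$.

Vectors carry the Euclidean norm, and multilinear forms carry the induced operator norm. The Taylor polynomial of $g$ of degree $k$ at $w$ is denoted $T_w^kg$, and $g$ is *$k$-flat* at $w$ if $T_w^kg=0$. Write
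$$g_+:=\max\{g,0\},\qquad g_-:=\max\{-g,0\},\qquad Z(g):=\operatorname{cl}\{g>0\}\cap\operatorname{cl}\{g<0\}.$$
The function $g$ *changes sign* at the points of $Z(g)$.

**Definition 1** A *modulus* is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. It is *Dini* if $\int_0^1\omega(r)\,dr/r<\infty$. A $\mathscr C^k$ function $g$ is $\mathscr C^{k,\omega}$ if, for some $C$,
$$\|D^kg(w)-D^kg(w')\|\le C\omega(\|w-w'\|),\qquad\forall w,w'\in K.$$

**Lemma 1** *Let $g$ be $\mathscr C^j$ on $K$, with $j\geq1$. Then $g_+$ is $\mathscr C^j$ if and only if $g$ is $j$-flat on $Z(g)$. In this case $g_-$ is also $\mathscr C^j$, $g_+$ is $j$-flat on $\operatorname{cl}\{g<0\}$, and $g_-$ is $j$-flat on $\operatorname{cl}\{g>0\}$.*

*Proof* If $g_+$ is $\mathscr C^j$, then so is $g_-=g_+-g$. These functions vanish on the open sets $\{g<0\}$ and $\{g>0\}$, respectively, so all the flatness claims follow by continuity.

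Conversely, suppose that $g$ is $j$-flat on $Z(g)$. Near each point outside $Z(g)$, the function $g_+$ equals either $g$ or $0$, so $|\partial^\alpha g_+|\le|\partial^\alpha g|$ there. Extend these derivatives by zero on $Z(g)$. At $w\in Z(g)$, the extension of $\partial^\alpha g_+$ is $o(\|w'-w\|^{j-|\alpha|})$. It is therefore continuous at $w$, and has derivative zero there if $|\alpha|<j$. □

### 2.2 The multivariate composition rule

Throughout, $\boldsymbol x=[\underline x,\overline x]\subset\mathbb R^m$ is a box with nonempty interior, and $F:\boldsymbol x\to\mathbb R$ is continuous and convex. Define
$$\Delta:=\{(a,b):\underline x\le a\le b\le\overline x\},\qquad V_F(a,b):=\min\{F(z):a\le z\le b\}.$$
The convex body $\Delta$ is a product of $m$ triangles.

Suppose that $F$ underestimates an outer function $u$, and that $f^{\rm cv}\le f\le f^{\rm cc}$ are componentwise convex and concave relaxations of an inner function on a box. Following [5], call these relaxations *proper* if they take values in $\boldsymbol x$. The Tsoukalas–Mitsos convex relaxation [11] of $u\circ f$ is then
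$$s\mapsto V_F(f^{\rm cv}(s),f^{\rm cc}(s)).\tag{1}$$
Concave relaxations are obtained by changing signs and will not be treated separately.

**Definition 2** The function $F$ is *$\mathscr C^k$-admissible* if (1) is $\mathscr C^k$ for every choice of proper $\mathscr C^k$ inner relaxations.

**Proposition 1** *The function $F$ is $\mathscr C^k$-admissible if and only if $V_F$ is $\mathscr C^k$ on $\Delta$.*

*Proof* Sufficiency follows from the chain rule. For necessity, each point of a triangle has a relative neighborhood that is a parallelogram. Hence each point of $\Delta$ has a neighborhood that is the image of a box under an invertible affine map. Take this map as $(f^{\rm cv},f^{\rm cc})$, with $f:=f^{\rm cv}$. □

**Definition 3** For $k\ge2$, the function $F$ satisfies *condition* $(A_k)$ if it is $\mathscr C^k$ and, for each $i$, $\partial_iF$ is $(k-1)$-flat on $Z(\partial_iF)$.

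By Lemma 1, the flatness requirement says that each $(\partial_iF)_+$ is $\mathscr C^{k-1}$.

**Remark 1** If a diagonal entry of a positive semidefinite matrix vanishes, then so does its row. Thus, for convex $\mathscr C^2$ functions, $(A_2)$ says exactly that $\partial_i^2F=0$ wherever $\partial_iF$ changes sign. Under $(A_2)$, the $i$th row of $\nabla^2F(z)$ vanishes whenever $\partial_iF(z)=0$ and $\underline x_i<z_i<\overline x_i$, since $\partial_i^2F(z)>0$ would force a sign change. For $m=1$, this recovers the second-derivative requirement of [5, Assumption 1].

## 3 Obstructing constructions

This section constructs outer relaxations that satisfy $(A_k)$ but are not admissible. Convexity will be verified using the following consequence of the Cauchy–Schwarz inequality, in which $C_0>0$:
$$\|b\|^2\le C_0c\ \text{ and }\ H\succeq C_0I\quad\Longrightarrow\quad\begin{bmatrix}c&b^{\rm T}\\ b&H\end{bmatrix}\succeq0.\tag{2}$$
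Subscripts $x,y,z$ denote partial derivatives.

### 3.1 An obstruction at odd orders

**Proposition 2** *For each odd $k\ge3$, there is a polynomial that is convex on $[0,1]\times[-\frac14,\frac14]$ and satisfies $(A_k)$, but is not $\mathscr C^k$-admissible.*

*Proof* Set
$$F(x,y):=xy^k+x^2y^{2k-2}+My^2+M'y.$$
Then $F_{xx}=2y^{2k-2}$ and $F_{xy}=O(|y|^{k-1})$, independently of $M$ and $M'$. By (2), $F$ is convex for large $M$. Next choose $M'$ so that $F_y>0$ throughout the box.

The derivative $F_x=y^k(1+2xy^{k-2})$ has the sign of $y$ and is $(k-1)$-flat on $\{y=0\}$. Hence $(A_k)$ holds. However,
$$V_F((0,y),(1,y))=My^2+M'y+\begin{cases}0,&y\ge0,\\ y^k+y^{2k-2},&y<0,\end{cases}$$
and the $k$th derivative of this function jumps at $0$. □

### 3.2 An obstruction for each non-Dini modulus

Fix a non-Dini modulus $\omega$. Replace it by a constant multiple of $r\mapsto\int\omega(r\lambda)\eta(\lambda)\,d\lambda$, where $\eta$ is a smooth probability density supported in $(\frac12,1)$. By concavity, the new modulus is comparable to the old one, so $\mathscr C^{2,\omega}$ is unchanged. It may therefore be assumed that $\omega$ is smooth on $(0,\infty)$, that $\omega(1)=1$, and that $|r^j\omega^{(j)}(r)|\le C\omega(r)$ for $j=1,2$. In this subsection, $C$ denotes constants depending only on $\omega$.

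The function $\kappa(r):=\omega(r)/r$ is nonincreasing. On $(0,1]$, it satisfies
$$\kappa\ge1,\qquad|r^j\kappa^{(j)}(r)|\le C\kappa(r)\quad(j=1,2).\tag{3}$$
Since $\int_0^1\kappa=\infty$, the equation
$$\int_{\rho(x,z)}^z\kappa(r)\,dr=x$$
defines a smooth function on $[0,1]\times(0,1]$ with $0<\rho\le z$. This is the only use of the failure of the Dini condition. Differentiation and (3) give
$$\rho_x=-\frac1{\kappa(\rho)}\in[-1,0),\qquad\rho_z=\frac{\kappa(z)}{\kappa(\rho)}\in(0,1],\qquad\|D^2\rho\|\le\frac C\rho.\tag{4}$$

**Definition 4** Set
$$\chi(s):=3-\frac8{s^4+3},\qquad Q(y,r):=r^2\chi(y/r)\quad(r>0).$$
On $[0,1]\times[-1,1]^2$, define
$$R(x,y,z):=\begin{cases}\displaystyle\int_0^xe^t\,Q(y,\rho(t,z))\,dt,&z>0,\\ 0,&z\le0.\end{cases}$$

**Lemma 2** *The function $R$ is $\mathscr C^{2,\omega}$, and $R_{yy}(x,0,z)=0$.*

*Proof* First let $z>0$. Direct differentiation gives $\|D^jQ(y,r)\|\le Cr^{2-j}$ for $j=0,1,2$. By (4), the function $U:=R_x=e^xQ(y,\rho)$ satisfies $\|D^jU\|\le Cz^{2-j}$ for these $j$. The same bounds then hold for $R$ and for
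$$S:=Q(y,z)+R-U.$$
Since $\rho_z=-\kappa(z)\rho_x$ and $\rho(0,z)=z$, integration by parts yields $R_z=\kappa(z)S$. Using (3),
$$\|DR_x\|+\|DR_z\|\le C\omega(z),\qquad\|D^2R_x\|+\|D^2R_z\|\le C\kappa(z).\tag{5}$$
These bounds cover all second and third derivatives except $R_{yy}$ and $R_{yyy}$.

Now $R_{yy}=\int_0^xe^t\chi''(y/\rho(t,z))\,dt$, and
$$|\chi''(s)|+|s\chi'''(s)|\le C\min\{s^2,s^{-2}\}.$$
In particular, $R_{yy}=0$ when $y=0$. For $y\ne0$, the substitution $r=\rho(t,z)$ gives
$$|R_{yy}|+|yR_{yyy}|\le C\int_0^z\min\Big\{\frac{y^2}{r^2},\frac{r^2}{y^2}\Big\}\,\omega(r)\,\frac{dr}r\le C\omega(\min\{|y|,z\}).\tag{6}$$
The last step uses both $\omega(r)\le\omega(z)$ and $\omega(r)\le\omega(|y|)\max\{1,r/|y|\}$.

Thus $R$, $DR$, and $D^2R$ tend uniformly to zero as $z\downarrow0$, and $R$ is $\mathscr C^2$ on the whole box.

Let $g$ be any second partial derivative of $R$. Set $d:=\min\{|y|,z_+\}$ if $g=R_{yy}$, and $d:=z_+$ otherwise. The function $d$ is $1$-Lipschitz. By (5) and (6), $|g|\le C\omega(d)$ everywhere, and $\|Dg\|\le C\kappa(d)$ where $d>0$.

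Consider two points at distance $\delta$. If $d\le2\delta$ at one of them, then their values of $g$ differ by at most $2C\omega(3\delta)\le6C\omega(\delta)$. Otherwise, $d\ge\delta$ on the segment joining them, and the values differ by at most $C\delta\kappa(\delta)=C\omega(\delta)$. □

**Proposition 3** *For suitable constants $M$ and $M'$, the function*
$$F(x,y,z):=e^xy^2-R(x,y,z)+M(y^2+z^2)+M'(y+z)$$
*is convex and $\mathscr C^{2,\omega}$ on $[0,1]\times[-1,1]^2$ and satisfies $(A_2)$, but is not $\mathscr C^2$-admissible.*

*Proof* Lemma 2 gives the regularity of $F$. Define
$$\psi(s):=s^2-\chi(s)=\frac{(s^2-1)^3}{s^4+3},\qquad\sigma(s):=2\chi(s)-s\chi'(s)=\frac{6(s^4-1)^2}{(s^4+3)^2}.$$
For $z>0$, with $s:=y/\rho$, it follows from (4) that
$$\begin{aligned}F_x&=e^x\rho^2\psi(s),&F_{xx}&=e^x\rho^2\Big(\psi(s)+\frac{\sigma(s)}{\omega(\rho)}\Big),\\ F_{xy}&=e^x\rho\,\psi'(s),&F_{xz}&=-e^x\rho\,\rho_z\,\sigma(s).\end{aligned}\tag{7}$$

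Firstly, consider convexity. The function $\psi$ is negative only for $|s|<1$, where
$$\frac{|\psi(s)|}{\sigma(s)}=\frac{(1-s^2)(s^4+3)}{6(1+s^2)^2}\le\frac12.$$
Hence $\psi+\sigma\ge\sigma/2$ on $\mathbb R$. The ratio $((\psi')^2+\sigma^2)/(\psi+\sigma)$ is continuous for $s\ne\pm1$, tends to $0$ as $s\to\pm1$, and tends to $4$ as $|s|\to\infty$. It is therefore bounded. Since $\omega(\rho)\le1$ and $0<\rho_z\le1$, (7) yields
$$F_{xy}^2+F_{xz}^2\le C_0F_{xx},$$
with $C_0$ independent of $M$ and $M'$. Such a bound also holds for $z\le0$, where $F_x=e^xy^2$. By (2), $F$ is convex for large $M$.

Secondly, choose $M'$ so that $F_y>0$ and $F_z>0$ on the box. The zeros of $F_x$ are given by $s=\pm1$ when $z>0$, and by $y=0$ when $z\le0$. At each of them, $F_{xx}=0$. Thus $(A_2)$ holds.

Lastly, set $G(y,z):=V_F((0,y,z),(1,y,z))$. For $z<0$, the minimum is attained at $x=0$. For $z>0$ and $|y|<\rho(1,z)$, (7) gives $F_x<0$ for all $x\in[0,1]$, so the minimum is attained at $x=1$. By Lemma 2,
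$$G_{yy}(0,z)=\begin{cases}2M+2,&z<0,\\ 2M+2e,&z>0.\end{cases}$$
Hence $G$ is not $\mathscr C^2$, and neither is $V_F$. □

## 4 Main results

**Theorem 1** *Let $F$ be continuous and convex on a box $\boldsymbol x\subset\mathbb R^m$ with nonempty interior, and let $k\ge2$.*

1. *If $F$ is $\mathscr C^k$-admissible, then it satisfies $(A_k)$.*
2. *The converse holds if $k$ is even and $F$ is $\mathscr C^{k,\omega}$ for some Dini modulus $\omega$.*
3. *The converse also holds if $k=2$ and $m\le2$.*

*Proof* If $V_F$ is $\mathscr C^k$, then so is $F:z\mapsto V_F(z,z)$. For interior $z$, and with $e_i$ the $i$th coordinate vector,
$$V_F(z,z+te_i)=F(z)-t\,(\partial_iF)_-(z)+o(t)\qquad\text{as }t\downarrow0.$$
Thus $(\partial_iF)_-(z)=-\frac{\partial V_F}{\partial b_i}(z,z)$, and this identity extends to $\boldsymbol x$ by continuity. Its right-hand side is $\mathscr C^{k-1}$, so Lemma 1 gives $(A_k)$.

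Parts 2 and 3 are proved in Appendix A as Theorems 3 and 4. □

The constructions of Section 3 show that the hypotheses of the converse are sharp.

**Corollary 1** *Fix $m$ and a modulus $\omega$. Condition $(A_2)$ characterizes $\mathscr C^2$-admissibility among the convex $\mathscr C^{2,\omega}$ functions on nondegenerate boxes in $\mathbb R^m$ if and only if*
$$m\le2\qquad\text{or}\qquad\int_0^1\frac{\omega(r)}r\,dr<\infty.$$
*For odd $k\ge3$ and $m\ge2$, condition $(A_k)$ does not imply $\mathscr C^k$-admissibility, even for polynomials that are convex on the box.*

*Proof* Combine Theorem 1 with Propositions 2 and 3. The counterexamples extend to higher dimensions by appending variables on which $F$ does not depend. □

The obstruction at odd orders disappears when all orders are imposed together.

**Corollary 2** *A convex $\mathscr C^\infty$ function $F$ on $\boldsymbol x$ has $V_F\in\mathscr C^\infty$ if and only if, for each $i$, all derivatives of $\partial_iF$ vanish wherever $\partial_iF$ changes sign.*

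*Proof* Every derivative of $F$ is Lipschitz continuous, so Theorem 1 applies at every even order. □

### 4.1 Hessian propagation

For $\theta\in[0,1]^m$, define a linear map $\pi_\theta:\Delta\to\boldsymbol x$ by
$$\pi_\theta(a,b)_i:=(1-\theta_i)a_i+\theta_ib_i.$$
This map is nonexpansive. The next result shows that derivatives of $V_F$ can be evaluated with a suitable $\theta$ held fixed, so that no minimizer has to be differentiated.

**Proposition 4** *Let $k$ be even and let $\omega$ be Dini. Suppose that $F$ is convex and $\mathscr C^{k,\omega}$ and satisfies $(A_k)$. For each $w\in\Delta$, there exists $\theta\in[0,1]^m$ such that*
$$T_w^kV_F=T_w^k(F\circ\pi_\theta).\tag{8}$$
*Moreover, if $D^kF$ is $L$-Lipschitz, then so is $D^kV_F$.*

*Proof* Identity (8) is part of Theorem 3. Suppose that $D^kF$ is $L$-Lipschitz. Since $V_F\le F\circ\pi_\theta$, (8) gives
$$V_F(w')\le T_w^kV_F(w')+\frac{L\|w'-w\|^{k+1}}{(k+1)!},\qquad\forall w,w'\in\Delta.$$
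By averaging, each mollification $V^\varepsilon$ of $V_F$ satisfies the same inequality on its domain. Letting $w'\to w$ along a unit vector $v$ shows that $D^{k+1}V^\varepsilon(w)[v,\dots,v]\le L$. Since $k+1$ is odd, replacing $v$ by $-v$ bounds the absolute value as well.

The norm of a symmetric multilinear form on Euclidean space is attained on the diagonal [3]. Hence $\|D^{k+1}V^\varepsilon\|\le L$, and the claim follows as $\varepsilon\to0$. □

**Remark 2** Suppose in Proposition 4 that $k=2$, and that the minimizer $z^*$ defining $V_F(w)$ is unique and interior to $\boldsymbol x$. Since $V_F$ is nondecreasing in $a$ and nonincreasing in $b$, (8) forces $\theta_i=0$ if $\partial_iF(z^*)>0$, and $\theta_i=1$ if $\partial_iF(z^*)<0$. By Remark 1, all other rows of $\nabla^2F(z^*)$ vanish. Thus $\nabla^2V_F(w)$ is obtained by placing the entries of $\nabla^2F(z^*)$ in the positions of the active bounds.

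### 4.2 A lower bound on the relaxation gap

A strongly convex quadratic with an interior minimizer violates $(A_2)$, so it is not an admissible relaxation of itself. The following theorem determines how much must be lost.

**Theorem 2** *Let $\mu,L>0$ and $\delta:=2\mu/L$. Suppose that $z^*+[-\delta,\delta]^m\subset\boldsymbol x$, and that $u(z)\ge u(z^*)+\frac\mu2\|z-z^*\|^2$ on $\boldsymbol x$. If $F\le u$ is convex and $\mathscr C^2$-admissible, and $\nabla^2F$ is $L$-Lipschitz, then*
$$\sup_{z\in\boldsymbol x}\,(u(z)-F(z))\ge\frac{2m\mu^3}{3L^2}.$$
*For $u:z\mapsto\frac\mu2\|z-z^*\|^2$, some such $F$ attains equality.*

*Proof* Assume that $z^*=0$ and $u(0)=0$. Coordinates $\hat z_1,\dots,\hat z_m$ with $|\hat z_j|\ge\delta$ will be chosen in turn. Let $M_j$ be the minimum of $F$ with its first $j$ coordinates fixed at these values, so that $M_0\le0$.

At step $j$, let $\tilde z$ attain $M_{j-1}$. If $|\tilde z_j|\ge\delta$, set $\hat z_j:=\tilde z_j$. Otherwise, $\tilde z_j$ is interior to its interval, so $\partial_jF(\tilde z)=0$. Theorem 1 and Remark 1 then give $\partial_j^2F(\tilde z)=0$. In this case, let $\hat z_j$ be a point of $\{-\delta,\delta\}$ nearest to $\tilde z_j$.

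In both cases, Taylor's theorem along $e_j$ gives $M_j\le M_{j-1}+L\delta^3/6$. Therefore
$$u(\hat z)-F(\hat z)\ge m\Big(\frac{\mu\delta^2}2-\frac{L\delta^3}6\Big)=\frac{2m\mu^3}{3L^2}.$$

For equality, let $g$ be the $2\delta$-periodic extension of $t\mapsto\mu t^2/2-L|t|^3/6$ from $[-\delta,\delta]$. Up to normalization, this is the classical cubic Euler spline. It is $\mathscr C^2$, with range $[0,2\mu^3/(3L^2)]$. The function $p(t):=\mu t^2/2-g(t)$ satisfies
$$p''(t)=L\operatorname{dist}(t,2\delta\mathbb Z),$$
and $p'$ vanishes only at $0$. Hence $F(z):=\sum_ip(z_i)$ is convex, satisfies $(A_2)$, and has an $L$-Lipschitz Hessian. It is admissible by Theorem 1, and its gap is as claimed. □

## 5 Examples

**Example 2** Consider $u:z\mapsto z_1z_2$ on $[-1,1]^2$, whose convex envelope is $|z_1+z_2|-1$. Its $\alpha$BB underestimator [1] with $\alpha=\frac12$ is $\frac12(z_1+z_2)^2-1$. This function is analytic, but violates $(A_2)$ and so is not $\mathscr C^2$-admissible. The less regular underestimator $\frac14|z_1+z_2|^3-1$, of the kind used in [6], satisfies $(A_2)$ and is admissible.

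**Example 3** On $[-1,1]^m$ with $m\geq2$, the functions $(\sum_iz_i^2)^2$ and $(\sum_iz_i^4)^2$ are both convex and have zero Hessians at their minimizers. In each case, $\partial_iF$ changes sign exactly on $\{z_i=0\}$. The first function violates $(A_2)$ there, which explains Example 1. The second satisfies $(A_2)$. By Theorem 1 and Proposition 4, its value function $V_F$ has a Lipschitz continuous Hessian in every dimension.

## 6 Conclusions

For proper inner relaxations, Khan and Barton's second-derivative assumption has an exact coordinatewise counterpart for the Tsoukalas–Mitsos rule, provided that the outer relaxation has at most two variables or a Dini continuous Hessian. In three or more variables, no weaker modulus suffices.

These results concern the unmodified rule (1), and do not restrict schemes that replace it by a weaker rule. At odd orders $k\ge3$, Proposition 2 shows that $(A_k)$ must be supplemented. An exact criterion at those orders is not given here.

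## Appendix A Intermediate results

### A.1 Eliminating one variable

The minimization defining $V_F$ will be carried out one coordinate at a time. Each step has the following form.

**Assumption 1** *The set $K$ is a convex body, $k\ge2$, and $\Phi$ is $\mathscr C^k$ on $[0,1]\times K$. Each $\Phi(\cdot,w)$ is convex, and $(\partial_\theta\Phi)_+$ is $\mathscr C^{k-1}$.*

Under this assumption, define
$$G(w):=\min_{\theta\in[0,1]}\Phi(\theta,w),\qquad N:=\operatorname{cl}\{\partial_\theta\Phi<0\},\qquad\nu(w):=\max\big(\{0\}\cup\{\theta:(\theta,w)\in N\}\big).$$
Since $N$ is closed, $\nu$ is upper semicontinuous. Since $\partial_\theta\Phi$ is nondecreasing in $\theta$, a point $(\theta,w)$ with $\theta>0$ lies in $N$ exactly when $\theta\le\nu(w)$. Consequently, $\nu(w)$ minimizes $\Phi(\cdot,w)$.

**Lemma 3** *Under Assumption 1, $G$ is $\mathscr C^{k-1}$, $D^{k-1}G$ is Lipschitz continuous, and*
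$$D^jG(w)=D_w^j\Phi(\nu(w),w)\tag{9}$$
*for all $w\in K$ and $j\le k-1$. For $j=k$, (9) holds almost everywhere. Moreover, along any segment $w_t=w+tv$ in $K$,*
$$\frac{d^k}{dt^k}G(w_t)=D_w^k\Phi(\nu(w_t),w_t)[v,\dots,v]\qquad\text{for almost every }t.$$

*Proof* Set $h:=(\partial_\theta\Phi)_-$. By Lemma 1, $(\partial_\theta\Phi)_+$ is $(k-1)$-flat on $N$. The function $h$ vanishes on the complement of $N$, so it is $(k-1)$-flat on the closure of that complement. In particular,
$$\partial_\theta\Phi\ \text{ is $(k-1)$-flat on the boundary of }N.\tag{10}$$

The identity $G(w)=\Phi(0,w)-\int_0^1h(\theta,w)\,d\theta$ shows that $G$ is $\mathscr C^{k-1}$. For $|\alpha|\le k-1$, it also gives
$$\partial^\alpha G(w)=\partial_w^\alpha\Phi(0,w)+\int_0^{\nu(w)}\partial_\theta\partial_w^\alpha\Phi(\theta,w)\,d\theta=\partial_w^\alpha\Phi(\nu(w),w).$$

Next, let $P$ be a constant-coefficient differential operator in $w$ of order $k-1$. It will be shown that, for any $w,w'\in K$,
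$$PG(w')-PG(w)=\nabla_wP\Phi(\theta^*,w^*)^{\rm T}(w'-w)\tag{11}$$
for some $\theta^*$ between $\nu(w)$ and $\nu(w')$, and some $w^*$ on the segment $[w,w']$.

If $\nu(w)=\nu(w')$, this is the mean-value theorem. Otherwise, assume by symmetry that $\nu(w)<\nu(w')$. Put $w_t:=w+t(w'-w)$, and consider the $\mathscr C^1$ function $\phi(\theta,t):=P\Phi(\theta,w_t)$. Choose a partition
$$\nu(w)=\theta_0<\dots<\theta_p=\nu(w').$$
For $1\le j\le p$, let $t_j$ be the least $t\in[0,1]$ with $(\theta_j,w_t)\in N$. Then
$$t_0:=0<t_1\le\dots\le t_p\le t_{p+1}:=1.$$
For these $j$, the point $(\theta_j,w_{t_j})$ lies on the boundary of $N$, so $\partial_\theta\phi(\theta_j,t_j)=0$ by (10). The left-hand side of (11) equals
$$\sum_{j=1}^p\big(\phi(\theta_j,t_j)-\phi(\theta_{j-1},t_j)\big)+\sum_{j=0}^p\big(\phi(\theta_j,t_{j+1})-\phi(\theta_j,t_j)\big).$$
The first sum tends to zero with the mesh of the partition, by uniform continuity of $\partial_\theta\phi$. The second is a convex combination of values of $\partial_t\phi$ on $[\nu(w),\nu(w')]\times[0,1]$. These values form a compact interval, which proves (11).

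By (11), $D^{k-1}G$ is Lipschitz continuous. Now fix any segment $w_t=w+tv$. By Lusin's theorem, almost every $t$ is a nonisolated point of a compact set on which the restriction of $t\mapsto\nu(w_t)$ is continuous. Taking difference quotients within this set in (11) gives
$$\frac d{dt}PG(w_t)=\nabla_wP\Phi(\nu(w_t),w_t)^{\rm T}v\qquad\text{for almost every }t.$$
The choice $P:=(v^{\rm T}\nabla)^{k-1}$ proves the last claim of the lemma. Choosing $P:=\partial^\alpha$ and coordinate directions $v$, and applying the theorems of Fubini and Rademacher, proves (9) almost everywhere for $j=k$. □

**Lemma 4** *Under Assumption 1, suppose that $G$ is $\mathscr C^k$. Then each $w\in K$ admits $\theta\in[0,1]$ with $T_w^kG=T_w^k\Phi(\theta,\cdot)$. Moreover, if $(\partial_{w_i}\Phi)_+$ is $\mathscr C^{k-1}$, then so is $(\partial_iG)_+$.*

*Proof* The set $\Gamma$ of pairs $(\theta,w)$ at which the two Taylor polynomials agree is compact. By Lemma 3, its projection contains almost every point of $K$, and therefore equals $K$.

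Let $w\in Z(\partial_iG)$. Choose $(\theta_n,w_n)\in\Gamma$ with $w_n\to w$ and $\partial_iG(w_n)>0$. A subsequence converges to a point
$$(\theta,w)\in\Gamma\cap\operatorname{cl}\{\partial_{w_i}\Phi>0\}.$$
By Lemma 1, $(\partial_{w_i}\Phi)_-$ is $(k-1)$-flat at this point. Hence, as $w'\to w$,
$$\partial_iG(w')=\partial_{w_i}\Phi(\theta,w')+o(\|w'-w\|^{k-1})\ge-o(\|w'-w\|^{k-1}).$$
Approaching $w$ through $\{\partial_iG<0\}$ gives the opposite bound. Thus $\partial_iG(w')=o(\|w'-w\|^{k-1})$.

Since $K$ contains a truncated solid cone with vertex $w$, it follows that $\partial_iG$ is $(k-1)$-flat at $w$. Lemma 1 completes the proof. □

### A.2 Establishing differentiability at even orders

Minimization preserves upper Taylor estimates, but not lower ones. Say that $g$ has *property* $(U)$ at $w$ if
$$g(w')\le T_w^kg(w')+\frac{\omega(\|w'-w\|)\,\|w'-w\|^k}{k!}$$
for all $w'$ in its domain. For even $k$ and a Dini modulus, the next lemma recovers two-sided control from this estimate. Define
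$$\Omega(r):=2^k\sum_{j=0}^\infty\omega(2^{-j}r).$$
If $\omega$ is Dini, then $\Omega$ is finite, continuous, and nondecreasing, with $\Omega(0)=0$.

**Lemma 5** *Let $k$ be even and let $\omega$ be Dini. Suppose that $q$ is $\mathscr C^{k-1}$ on a compact interval $I$, that $q^{(k-1)}$ is Lipschitz continuous, and that $q$ has property $(U)$ at almost every point. Then $q$ is $\mathscr C^k$, and*
$$|q^{(k)}(s)-q^{(k)}(t)|\le\Omega(|s-t|),\qquad\forall s,t\in I.$$

*Proof* Set $B:=q^{(k)}\in L^\infty(I)$. Since $k$ is even, Taylor's formula with integral remainder gives, for almost every $t$ and every $s\ne t$,
$$\int_0^1k(1-\lambda)^{k-1}B(t+\lambda(s-t))\,d\lambda\le B(t)+\omega(|s-t|).\tag{12}$$
Fix an interior Lebesgue point $c$ of $B$. Let $I_r:=I\cap[c-r,c+r]$, and let $\beta(r)$ be the essential infimum of $B$ on $I_r$.

For $t\in I_r\setminus\{c\}$, take $s=c$ in (12). The values $\lambda\in[\frac12,1]$ carry weight $2^{-k}$ and correspond to points of $I_{r/2}$. Therefore, for almost every such $t$,
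$$(1-2^{-k})\beta(r)+2^{-k}\beta(r/2)\le B(t)+\omega(r).$$
Taking the essential infimum over $t$ yields
$$\beta(r/2)\le\beta(r)+2^k\omega(r).\tag{13}$$

For small $r$, taking $s=t+r$ in (12) instead gives
$$\beta(r)\ge B(c)-\frac kr\int_{I_{2r}}|B-B(c)|-\omega(r).$$
Hence $\lim_{r\to0}\beta(r)\ge B(c)$. Summing (13) over dyadic scales now shows that $B(c)\le\beta(r)+\Omega(r)$ for every $r>0$.

If $c'$ is another interior Lebesgue point and $r>|c-c'|$, then $\beta(r)\le B(c')$. Exchanging $c$ and $c'$ and using continuity of $\Omega$ gives $|B(c)-B(c')|\le\Omega(|c-c'|)$. Thus $B$ has a continuous representative with the stated modulus, and $q^{(k-1)}$ is a primitive of it. □

**Lemma 6** *Under Assumption 1, let $k$ be even and let $\omega$ be Dini. If every $\Phi(\theta,\cdot)$ has property $(U)$ at every point, then $G$ is $\mathscr C^k$ and has property $(U)$ at every point.*

*Proof* Consider a unit-speed segment $w_t$ in $K$, and set $q(t):=G(w_t)$. Then $q(s)\le\Phi(\nu(w_t),w_s)$. By Lemma 3, for almost every $t$ the two sides have the same Taylor polynomial of degree $k$ in $s$ at $s=t$. Hence Lemma 5 applies to $q$.

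Let $E$ be the set of interior points at which $D^{k-1}G$ is differentiable and (9) holds with $j=k$. This set has full measure. Applying the previous paragraph to segments starting at $w\in E$ gives
$$|G(w'')-T_w^kG(w'')|\le\frac{\Omega(\|w''-w\|)\,\|w''-w\|^k}{k!},\qquad\forall w''\in K.$$

Take distinct $w,w'\in E$, and set $r:=\|w-w'\|$. By convexity, the points of $K$ within distance $r$ of $w$ include a ball of radius $cr$, where $c>0$ depends only on $K$. On this ball,
$$|T_w^kG-T_{w'}^kG|\le\frac{2\,\Omega(2r)(2r)^k}{k!}.$$
Rescaling, and using equivalence of norms on polynomials of degree at most $k$, gives
$$\|D^kG(w)-D^kG(w')\|\le C\,\Omega(2r),$$
with $C$ depending only on $K$ and $k$.

The almost-everywhere derivative of the Lipschitz map $D^{k-1}G$ therefore extends continuously to $K$. Thus $G$ is $\mathscr C^k$. Property $(U)$ follows from Lemma 4 and the inequality $G\le\Phi(\theta,\cdot)$. □

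**Theorem 3** *Let $k$ be even and let $\omega$ be Dini. If $F$ is convex and $\mathscr C^{k,\omega}$ and satisfies $(A_k)$, then $V_F$ is $\mathscr C^k$, and each $w\in\Delta$ admits $\theta$ satisfying (8).*

*Proof* After $\omega$ is multiplied by a constant, $F$ has property $(U)$ everywhere. For $0\le j\le m$, define the convex function
$$V_j(a_1,b_1,\dots,a_j,b_j,z_{j+1},\dots,z_m):=\min\{F(z):a_i\le z_i\le b_i\ \text{for }i\le j\}.$$
Its domain is a product of $j$ triangles and $m-j$ intervals. Thus $V_0=F$ and $V_m=V_F$.

It will be shown by induction that $V_j$ is $\mathscr C^k$, has property $(U)$ everywhere, and satisfies $(\partial_{z_i}V_j)_+\in\mathscr C^{k-1}$ for each $i>j$. These claims hold for $j=0$.

Given the claims for $j-1$, define $\Phi(\theta,w)$ by substituting $z_j=(1-\theta)a_j+\theta b_j$ into $V_{j-1}$. Then $\Phi$ is convex in $\theta$, and $V_j=\min_\theta\Phi(\theta,\cdot)$. Moreover,
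$$(\partial_\theta\Phi)_+=(b_j-a_j)\,(\partial_{z_j}V_{j-1})_+,$$
where the last factor is evaluated at the substituted point. Hence Assumption 1 holds.

For fixed $\theta$, the substitution is linear and nonexpansive, so $\Phi(\theta,\cdot)$ has property $(U)$. Also, $(\partial_{z_i}\Phi)_+$ is $\mathscr C^{k-1}$ for each $i>j$. Lemmata 6 and 4 now give the claims for $j$.

Applying the first assertion of Lemma 4 at steps $m,m-1,\dots,1$ yields (8). □

### A.3 Establishing twice-continuous differentiability in two variables

**Lemma 7** *If $F$ is convex and satisfies $(A_2)$ on a rectangle $[\underline x,\overline x]\times[\underline y,\overline y]$, then the same is true of*
$$G:(a,y)\mapsto\min_{a\le x\le\overline x}F(x,y).$$

*Proof* Partial minimization preserves convexity. Assumption 1 holds with $k=2$ for
$$\Phi(\theta,a,y):=F((1-\theta)a+\theta\overline x,\,y).$$
By Lemma 3, $\nabla G$ is Lipschitz continuous. Its first component is $G_a=(F_x)_+$, which is $\mathscr C^1$. Moreover, almost everywhere,
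$$G_{yy}(a,y)=H(a,y):=F_{yy}(\xi(a,y),y),$$
where $\xi(a,y)$ is the minimizer corresponding to $\nu$.

Fix $(a_0,y_0)$. Let $S$ be the interval of minimizers defining $G(a_0,y_0)$, and put $B:=F_{yy}(\cdot,y_0)$. It will be shown that
$$H(a_n,y_n)\to H^*(a_0,y_0):=\min_SB\quad\text{whenever }(a_n,y_n)\to(a_0,y_0)\text{ with }y_n\ne y_0.\tag{14}$$

If not, then along a subsequence $\xi_n:=\xi(a_n,y_n)$ converges to some $\xi^*\in S$ with $B(\xi^*)>\min_SB$. By continuity of $B$, there exist $x'$ in the interior of $S$, and $x''$ strictly between $x'$ and $\xi^*$, with $B(x')<B(x'')$.

On $S\times\{y_0\}$, the function $F$ is constant. Thus $F_{xx}=0$ there, and convexity gives $F_{xy}=0$. Hence $F_y$ is also constant there, and
$$F(x'',y_n)-F(x',y_n)=\tfrac12\big(B(x'')-B(x')+o(1)\big)(y_n-y_0)^2>0$$
for large $n$. For such $n$, the point $x''$ lies between $x'$ and $\xi_n$, and $x'>a_n$. Convexity then gives $F(\xi_n,y_n)>F(x',y_n)$, contradicting the optimality of $\xi_n$. This proves (14).

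Any point $(a_1,y_1)$ near $(a_0,y_0)$ can be approached with $y\notin\{y_0,y_1\}$, so (14) implies that $H^*$ is continuous. By (14) and Lebesgue's differentiation theorem, $H=H^*$ almost everywhere. All almost-everywhere derivatives of $\nabla G$ thus have continuous representatives, and $G$ is $\mathscr C^2$.

Finally, $G_a\ge0$, and $(G_y)_+$ is $\mathscr C^1$ by Lemma 4. Hence $G$ satisfies $(A_2)$. □

**Theorem 4** *If $m\le2$ and $F$ is convex and satisfies $(A_2)$, then $V_F$ is $\mathscr C^2$.*

*Proof* It suffices to consider $m=2$. As in [5, Lemma 24], each continuous convex univariate function $g$ satisfies
$$\min_{[a,b]}g=\min_{[a,\overline x]}g+\min_{[\underline x,b]}g-\min_{[\underline x,\overline x]}g.$$
Applying this identity in each coordinate expresses $V_F$ as a signed sum of nine terms. Each term is obtained from $F$ by a one-sided minimization in each coordinate, possibly followed by fixing arguments at endpoints.

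By Lemma 7, together with its versions under reflection and exchange of coordinates, each one-sided minimization preserves convexity and $(A_2)$. All nine terms are therefore $\mathscr C^2$. □
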